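# Statistical Query Learning of Linear Classifiers from Positive and Unlabeled Data Needs Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased convex methods for *learning from positive and unlabeled data* use the positive class through a single mean vector, whereas non-convex methods return to it repeatedly. In this paper, we ask whether enough unlabeled data can make the repetition unnecessary. We show that it cannot, even for linearly separable classes in $\{\pm1\}^d$ whose unlabeled distribution and class prior are known exactly. For every $C$ there is a $c>0$ such that, on some distribution, any learner making $d^C$ statistical queries of tolerance $d^{-C}$ in at most $d^c$ rounds has expected error at least $1/2-d^{-c}$. The same holds when each example is used once, through a short or locally private message. We then show that, on this distribution, the unbiased convex objective has an inverse-polynomially accurate minimizer at chance level. This is true for every polynomially bounded kernel model, including one designed from the unlabeled distribution. The proofs rest on a low-rank matrix whose sign pattern becomes pseudorandom when a small fraction of its entries is erased.

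## 1 Introduction

Suppose that a classifier must be trained from samples of the positive class and an unlabeled mixture of both classes (*PU classification*). Du Plessis, Niu and Sugiyama [1] cast this task as cost-sensitive learning. They found that the hinge loss biases the solution, and argued that non-convex losses are needed. They later removed the bias with a convex objective in which the positive data appear only through a mean [2].

This leaves open whether the convex objective is as powerful as the non-convex one. It is adequate when the classes are separated by a large margin. Without a margin, linear classifiers can still be learned in polynomial time, by combining statistical query algorithms [3, 4] with their PU simulation [5], but these algorithms run through many adaptive stages. Examples in which a convex loss fails for a fixed linear model [1, 6] do not show that such stages are needed. A PU learner has unlabeled data, and might use it to build a kernel in which one convex problem, or a few, would be enough.

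In this paper, we give the learner the entire unlabeled distribution and unlimited computation. We obtain three results:

- With polynomially many statistical queries of inverse-polynomial tolerance, *polynomially many rounds* are necessary to learn linear classifiers in dimension $d$, even to error $0.49$. The exponent depends on the query budget. Known techniques give an upper bound of $O(d\log(1/\varepsilon))$ rounds.

- No choice of kernel repairs the unbiased convex objective at polynomial norm and precision. On our distribution, the infimum of the supervised hinge risk over such a model is almost the risk of the zero function.

- For every constant $A$, there are matrices of rank at most $D$ whose sign pattern has normalized operator norm at most $D^{-A}$ once a polynomially small fraction of the entries is erased.

The closest earlier work is by Daniely and Feldman [7]. They proved an exponential lower bound for linear classifiers when all label-dependent queries are fixed in advance, and left the case of several rounds open. Their hard distribution is chosen after the queries, so their argument does not apply when the distribution is known. The one-round lower bound of Dagan and Feldman [8] concerns large-margin problems, which are easy when the distribution is known. For a known distribution, the masked parity class of [9] separates one round from two, but it is not a class of low-dimensional linear classifiers. To our knowledge, no superpolynomial lower bound was available for linear classifiers under a known distribution, even for one round.

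## 2 PU classification as a sequence of averages

In this section, we define the learning model and relate it to existing PU methods.

**Separable PU classification:** The input $x\in\{\pm1\}^d$ has distribution $P_X$. Its label is $f(x)=\operatorname{sign}\langle w,x\rangle$, where $\langle w,x\rangle\ne0$ on the support. Let $\pi$ be the class prior and $P_1$ the distribution of the positive class. We write $\mathbb E_X$ and $\mathbb E_1$ for the corresponding expectations. The risk of a classifier $\hat f$ is $R(\hat f)=P_X(\hat f\ne f)$. For every function $q$,

$$
\mathbb E_X[fq]=2\pi\,\mathbb E_1[q]-\mathbb E_X[q]. \tag{1}
$$

Thus, once $P_X$ and $\pi$ are known, averages over the positive class determine all supervised averages.

**Rounds and budget:** The learner knows $P_X$ and $\pi$, may be randomized, and has unlimited computation. In each *round*, it submits a batch of requests that may depend on all earlier answers. A learner with *budget* $N$ makes at most $N$ requests in total, each of one of the following kinds.

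1. *Statistical query.* It chooses $q:\{\pm1\}^d\to[-1,1]$, and an oracle returns a number within $1/N$ of $\mathbb E_1[q]$.
2. *Noisy average.* It chooses such a $q$ and receives $\mathbb E_1[q]$ plus independent Gaussian noise of standard deviation $1/N$.
3. *Message.* It chooses a probability measure $\nu$ and conditional densities $p(o\mid x)\le N$ with respect to $\nu$. It receives $o\sim p(\cdot\mid x)$ for a fresh $x\sim P_1$.

The third kind includes every message of $\log_2N$ bits, by taking $\nu$ uniform. It also includes every $(\ln N)$-locally differentially private message, by taking $\nu$ to be the output law at a fixed input.

**Convex methods use one round:** The unbiased PU risk of a score $g$ is

$$
\pi\,\mathbb E_1[\ell(g)-\ell(-g)]+\mathbb E_X[\ell(-g)].
$$

The composite loss $\ell(z)-\ell(-z)$ is odd, so it is convex only if it is linear [2]. With the normalization $\ell(z)-\ell(-z)=-z$ and a model $g_\theta=\langle\theta,\phi\rangle$, the objective becomes

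$$
J(\theta)=\Omega(\theta)-\pi\langle\theta,\mathbb E_1[\phi]\rangle, \tag{2}
$$

where $\Omega$ collects the unlabeled term and the regularizer. The positive class enters only through $\mathbb E_1[\phi]$.

**Non-convex methods use one round per step:** Consider a gradient or Newton step on the ramp-loss risk [1] or the non-negative risk [10], in any model with polynomially many parameters. It takes one round of polynomial budget, provided that the losses and derivatives are polynomially bounded and their expectations are needed only to inverse-polynomial accuracy.

## 3 Necessity of many rounds in PU classification

In this section, we show that knowing the unlabeled distribution does not remove the need for many rounds. All proofs are given in Appendix A.

**Theorem 1.** *For every integer $C\ge1$ there is a $c>0$ such that the following holds for all sufficiently large $d$. There are a distribution $P_X$ on $\{\pm1\}^d$ and a finite family $(f_v)$ of linear classifiers, each with class prior $1/2$, with this property. For every learner with budget $d^C$ that uses at most $d^c$ rounds, there is a valid statistical query oracle for which*

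$$
\mathbb E\,R(\hat f)\ \ge\ \frac12-d^{-c}.
$$

*The expectation is over a uniformly random target $f_v$ and the run of the learner. The learner may know $P_X$ and the family, and may output any classifier.*

In particular, no learner with polynomial budget succeeds in $d^{o(1)}$ rounds. If only noisy averages and messages are used, the theorem involves no adversarial oracle.

Our distribution is symmetric under $x\mapsto-x$. A labeled example therefore has the law of $(yx,y)$, with $x\sim P_1$ and an independent uniform sign $y$. Hence Theorem 1 also holds for requests about fully labeled examples, which gives the multi-round lower bound for linear classifiers sought in [7].

The theorem concerns the kinds of access defined in Section 2. It does not restrict algorithms, such as linear programming, that work jointly on raw examples.

For comparison, the following upper bound follows from the peeling method of [4, 11].

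**Proposition 2.** *Let $P_X$ have rational probabilities, let $P_X$ and $\pi$ be known, and let $0<\varepsilon<1$. Every linear classifier can be learned to risk $\varepsilon$ by statistical queries, with budget $\operatorname{poly}(d/\varepsilon)$, in $\lceil4d\ln(2/\varepsilon)\rceil$ rounds.*

## 4 Effect of choosing the kernel from unlabeled data

In this section, we return to convex losses. Let $\phi$ map inputs into the unit ball of a Hilbert space of any dimension, and consider

$$
\mathcal G=\{g_\theta=\langle\theta,\phi\rangle:\ \|\theta\|\le d^C\}.
$$

The map $\phi$ may depend on $P_X$ and on the family of targets, but not on the target itself. For $\pi=1/2$, the supervised surrogate risk and, up to an additive constant, the cost-sensitive objective of [1] are

$$
J_{\rm sup}(g)=\mathbb E_X[\ell(fg)],\qquad J_{\rm cs}(g)=\mathbb E_1[\ell(g)]+\mathbb E_X[\ell(-g)].
$$

**Theorem 3.** *Take $C$, $c$, $P_X$ and $(f_v)$ from Theorem 1, with $d$ sufficiently large. Fix $\phi$ as above, and fix a real function $\Omega$ that is bounded below on the ball $\|\theta\|\le d^C$. For all but a $2/d$ fraction of the targets, the following statements hold.*

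*(a) For every convex $\ell\ge0$ with $\ell(0)=1$ and a subgradient at $0$ of magnitude at most $d^C$,*

$$
\inf_{\mathcal G}J_{\rm sup}\ge(1-d^{-c})J_{\rm sup}(0),\qquad \inf_{\mathcal G}J_{\rm cs}\ge(1-d^{-c})J_{\rm cs}(0).
$$

*(b) Some $\hat\theta$ minimizes the population objective (2) over the ball to within $d^{-C}$ and has*

$$
R(\operatorname{sign}g_{\hat\theta})\ge\frac12-d^{-c}.
$$

*If $\Omega$ is continuous and $d^{-C}$-strongly convex, $\hat\theta$ can be chosen so that the score of the exact minimizer is uniformly within $d^{-C}$ of $g_{\hat\theta}$.*

It is known that no single embedding gives all linear classifiers an inverse-polynomial margin at every input [12, 13]. Part (a) rules out such a margin even when the embedding depends on the distribution and violations are only charged on average, through the hinge loss. Relaxations of this kind were studied in [14].

The ramp loss behaves differently. Its PU objective equals its supervised risk [1], whose infimum over all linear scores is zero. Every $\varepsilon$-accurate minimizer therefore has risk at most $2\varepsilon$. Moreover, this objective stays bounded without any restriction on the norm.

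## 5 Low-rank matrices with pseudorandom signs

In this section, we state the construction behind both theorems. For finite probability spaces $U,V$ and a matrix $M:U\times V\to\mathbb C$, define

$$
\|M\|=\sup\big\{|\mathbb E[M(u,v)a(u)a'(v)]|:\ \mathbb E|a|^2\le1,\ \mathbb E|a'|^2\le1\big\},
$$

where $u$ and $v$ are independent. This is an operator norm. It is at most $\max|M|$ and is multiplicative under tensor products.

**Theorem 4.** *For every integer $A\ge1$ there are $\alpha\in(0,1)$ and an integer $\kappa>1$ such that the following holds whenever $D$ is a sufficiently large power of $\kappa$. There are finite probability spaces $U,V$, with $V$ uniform, a matrix $s:U\times V\to\{-1,0,1\}$, and integer matrices $S,T$ of rank at most $D$, such that:*

*(i) Where $s\ne0$, we have $\operatorname{sign}S=s$ and $T=0$. Where $s=0$, we have $T>0$.*

*(ii) $\Pr_u(s(u,v)=0)\le D^{-\alpha}$ for every $v$.*

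*(iii) $\|s\|\le D^{-A}$.*

*The entries of $S$ and $T$ have magnitude $D^{O(1)}$, with a constant depending only on $A$.*

The erased entries are indispensable. By Forster's theorem [15], a full sign pattern of a rank-$D$ matrix has norm at least $1/D$.

The proof begins with polynomial interpolation on the typical values of an inner product, an idea that Alman and Williams [16] used to show that Hadamard matrices are not rigid. We need more than non-rigidity, because the matrix must have tiny norm *after* the erasure. We obtain this from larger alphabets and a pigeonhole argument in the style of Beck's partial coloring [17].

Our key idea for Theorem 1 is to chain independent copies $s_1,\dots,s_k$ of this matrix. The label is the last nonzero value before the first zero. By (i), this is a linear classifier of small dimension. By (ii), the label almost always comes from $s_k$. By (iii), the part of the label that comes from $s_j$ cannot be detected without the $j$th secret, and detecting it reveals only the next secret.

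## 6 Conclusion

We showed that learning linear classifiers from PU data by polynomially many statistical queries of inverse-polynomial tolerance takes polynomially many rounds, even when the unlabeled distribution and class prior are known. The unbiased convex formulation uses one round, and no kernel makes it reliable at polynomial norm and precision.

Two limitations remain. First, our exponent $c$ is very small and decreases with $C$, so there is a wide gap to Proposition 2. Second, our results do not exclude convex methods that rely on exact arithmetic or on superpolynomial norms.

## A Proofs of theorems

Sections A.1, A.2 and A.4 use Theorem 4, which is proved independently in Section A.5.

### A.1 Construction and decomposition of the target

**Parameters:** Apply Theorem 4 with $A=20C+10$. Let $D$ be the largest power of $\kappa$ with $D^4\le d$. For large $d$ we have $d\le D^5$. Put

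$$
c=\alpha/15,\qquad k=\lfloor d^c\rfloor+1,\qquad \tau=D^{-\alpha},\qquad \delta=k\|s\|.
$$

For large $d$,

$$
2\le k\le D-2,\qquad k\tau\le2d^{-2c},\qquad \delta\le d^{-4C-1}. \tag{3}
$$

**Targets:** Draw $\omega=(\chi,u_1,\dots,u_k)$ with independent coordinates, where $\chi$ is a uniform sign and each $u_j$ is drawn from $U$. A target is indexed by $v=(v_1,\dots,v_k)\in V^k$. Write $s_j=s(u_j,v_j)$, and set $s_0=1$ and $s_{k+1}=0$. Define

$$
\rho_j=\chi\,s_j\,(1-|s_{j+1}|)\prod_{i=1}^{j-1}|s_i|,\qquad f_v=\sum_{j=0}^k\rho_j .
$$

Exactly one term is nonzero, namely the one for which $s_{j+1}$ is the first zero. So $f_v$ takes values in $\{\pm1\}$, and the factor $\chi$ makes its class prior $1/2$.

**Linearity:** Write $S_j=S(u_j,v_j)$ and $T_j=T(u_j,v_j)$, with $S_0=T_{k+1}=1$. For sufficiently large $K$,

$$
f_v=\operatorname{sign}\Big(\chi\sum_{j=0}^kK^{-j}S_jT_{j+1}\Big). \tag{4}
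$$

This is the usual encoding of a decision list. If $s_{j+1}$ is the first zero, then all earlier terms vanish by (i), and the $j$th term is nonzero with sign $s_j$. It dominates the later terms when $K$ is large.

Choose at most $D$ columns of $S$ that span its column space, and do the same for $T$. For every $v$, the function $S_jT_{j+1}$ of $\omega$ lies in the span of at most $D^2$ fixed products of these columns. Each product is an integer of magnitude $D^{O(1)}$. By binary expansion, it is an affine combination of $O(\log D)\le D$ functions with values in $\{\pm1\}$.

Multiply all these functions by $\chi$, and include $\chi$ itself. This gives at most $(k+1)D^3+1\le d$ coordinates. Padding with copies of $\chi$ gives a map $x=\Phi(\omega)\in\{\pm1\}^d$ that does not depend on $v$. By (4), every $f_v$ is a linear classifier of $x$.

Let $P_X$ be the law of $\Phi(\omega)$. It is symmetric, since changing the sign of $\chi$ negates $x$. From now on, we regard functions of $x$ as functions of $\omega$.

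**Decomposition:** For $1\le j\le k$, let

$$
f^{(j)}=\sum_{i=0}^{j-1}\rho_i .
$$

This function depends on $v$ only through $v_1,\dots,v_j$. It has mean zero and is bounded by one. Let $P^{(j)}$ be the law of $x$ when the distribution of $\omega$ is reweighted by $1+f^{(j)}$. The true positive distribution $P_1$ corresponds to the weight $1+f_v$.

**Lemma 5.** *Fix $1\le j\le k$ and $v_1,\dots,v_{j-1}$. For every fixed function $q$ of $\omega$ with values in the unit ball of a Hilbert space,*

$$
\mathbb E_{v_j,\dots,v_k}\big\|\mathbb E_\omega[(f_v-f^{(j)})q]\big\|\le\delta .
$$

*Proof.* We have $f_v-f^{(j)}=\sum_{i=j}^k\rho_i$. Take one such $i$, and fix all coordinates of $v$ except $v_i$. Then $\rho_i=s(u_i,v_i)\beta(\omega)$, where $|\beta|\le1$ and $\beta$ does not depend on $v_i$.

The function $a(u_i)=\mathbb E[\beta q\mid u_i]$ takes values in the unit ball. Applying the operator norm to each of its Hilbert space coordinates gives

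$$
\mathbb E_{v_i}\big\|\mathbb E_{u_i}[s(u_i,v_i)a(u_i)]\big\|^2\le\|s\|^2 .
$$

Now use Jensen's inequality and sum over the at most $k$ values of $i$. $\square$

Finally, $f^{(k)}$ vanishes unless one of $s_1,\dots,s_k$ is zero. By (ii), every classifier $\hat f$ therefore satisfies

$$
R(\hat f)=\frac{1-\mathbb E_\omega[\hat ff_v]}2\ \ge\ \frac12\Big(1-k\tau-\big|\mathbb E_\omega[\hat f(f_v-f^{(k)})]\big|\Big). \tag{5}
$$

### A.2 Proof of Theorem 1

Let $N=d^C$. Define a *reference run* in which all requests of round $j$ are answered from $P^{(j)}$ in place of $P_1$, and statistical queries are answered exactly. By induction, the requests of round $j$ are determined by $v_1,\dots,v_{j-1}$ and by randomness independent of $v$.

There are at most $k-1$ rounds, so the output of this run does not depend on $v_k$. By (5) and Lemma 5, its expected risk is at least $(1-k\tau-\delta)/2$.

In the real run, let the oracle answer a statistical query of round $j$ with its mean under $P^{(j)}$ whenever that answer is valid. Otherwise it returns the true mean. We couple the two runs request by request, for as long as they agree.

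For a function $q$ requested in round $j$, put

$$
\Delta_j(q)=\big|\mathbb E_\omega[(f_v-f^{(j)})q]\big|.
$$

Given the target and a common history, the probability that the two answers differ can be made at most

- $\mathbf 1\{\Delta_j(q)>1/N\}\le N\Delta_j(q)$ for a statistical query;
- $N\Delta_j(q)$ for a noisy average, which bounds the total variation distance between the two Gaussians;
- $\frac12\int\Delta_j\big(p(o\mid\cdot)\big)\,d\nu(o)$ for a message.

The probability that the runs ever differ is at most the expected sum of these quantities along the reference run. In that run, condition on $v_1,\dots,v_{j-1}$ and on the requests of round $j$. The remaining coordinates of $v$ are still independent and uniform. By Lemma 5, each quantity has conditional expectation at most $N\delta$.

There are at most $N$ requests, so the runs differ with probability at most $N^2\delta\le1/d$. By (3), the real run has

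$$
\mathbb E\,R(\hat f)\ge\frac12-d^{-2c}-\frac2d\ge\frac12-d^{-c}
$$

for large $d$. $\square$

### A.3 Proof of Proposition 2

We use the generalized Forster transform of [11] in the following form. For a finite multiset in $\mathbb Z^d\setminus\{0\}$, there is a subspace of some dimension $e\ge1$ that contains at least an $e/d$ fraction of the points. Moreover, there is an invertible linear map $L$ on this subspace such that the unit vectors $z=Lx/\|Lx\|$ of those points have second-moment matrix at least $I/(2e)$.

Put $k_0=\lceil4d\ln(2/\varepsilon)\rceil$ and $\zeta=\varepsilon/(4k_0\sqrt d)$. While the unclassified inputs have mass at least $\varepsilon/2$, apply the transform to their conditional distribution. Below, expectations are conditional on the unclassified inputs in the selected subspace, a set of mass at least $\varepsilon/(2d)$.

By (1), one round of $e$ queries of tolerance $1/\operatorname{poly}(d/\varepsilon)$ gives a vector $\hat\mu$ with $\|\hat\mu-\mathbb E[fz]\|\le\zeta$. Choose a unit vector $\theta$ with

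$$
\langle\theta,\hat\mu\rangle\ge\mathbb E|\langle\theta,z\rangle|-\zeta .
$$

One exists, since the transformed true normal vector qualifies. Any such $\theta$ satisfies

$$
\mathbb E\big[|\langle\theta,z\rangle|\,\mathbf 1\{f\langle\theta,z\rangle<0\}\big]\le\zeta .
$$

Classify the inputs with $\langle\theta,z\rangle^2\ge1/(4e)$ by the sign of $\langle\theta,z\rangle$. This adds error at most $2\sqrt d\,\zeta$.

Since $\mathbb E\langle\theta,z\rangle^2\ge1/(2e)$ and $\langle\theta,z\rangle^2\le1$, these inputs have conditional mass at least $1/(4e)$. They thus form at least a $1/(4d)$ fraction of the unclassified mass. After at most $k_0$ rounds, the unclassified mass and the accumulated error are each at most $\varepsilon/2$. $\square$

### A.4 Proof of Theorem 3

Let $\Delta=\|\mathbb E_\omega[(f_v-f^{(1)})\phi]\|$. By Lemma 5, (3) and Markov's inequality, $\Delta\le d^{-4C}$ for all but a $1/d$ fraction of the targets. We consider only those targets.

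**Part (a):** Put $W=|s_1|$. Then

$$
Wf_v=f_v-f^{(1)},\qquad \mathbb E[W]\ge1-\tau,\qquad \mathbb E[Wf_v]=0 .
$$

Let $a$ be the given subgradient, so that $\ell(z)\ge1+az$. Since $\ell\ge0$, every $g\in\mathcal G$ satisfies

$$
J_{\rm sup}(g)\ge\mathbb E[W(1+af_vg)]\ge1-\tau-d^{2C}\Delta .
$$

Similarly,

$$
\begin{aligned}
J_{\rm cs}(g)&=\mathbb E[(1+f_v)\ell(g)+\ell(-g)]\\
&\ge\mathbb E[W(2+f_v+af_vg)]\ \ge\ 2(1-\tau)-d^{2C}\Delta .
\end{aligned}
$$

The claims follow from (3), because $J_{\rm sup}(0)=1$ and $J_{\rm cs}(0)=2$.

**Part (b):** Let $J^{(1)}$ be the objective (2) with $P^{(1)}$ in place of $P_1$. On the ball,

$$
|J-J^{(1)}|\le d^C\Delta/2\le d^{-3C}/2 .
$$

Choose $\hat\theta$, as a function of $v_1$ alone, to minimize $J^{(1)}$ to within $d^{-3C}$. It minimizes $J$ to within $2d^{-3C}\le d^{-C}$.

Apply Lemma 5 with $j=k$ to $\hat f=\operatorname{sign}g_{\hat\theta}$, using any fixed convention at zero. By Markov's inequality, the absolute value in (5) is at most $d^{-4C}$ outside a further $1/d$ fraction of the targets. This gives the risk bound.

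In the strongly convex case, let $\hat\theta$ be the exact minimizer of $J^{(1)}$. The linear terms of $J$ and $J^{(1)}$ differ by a vector of norm $\Delta/2$. Their minimizers are therefore at distance at most $d^C\Delta/2\le d^{-C}$. Since $\|\phi\|\le1$, the same bound holds uniformly for the scores. $\square$

### A.5 Proof of Theorem 4

**Constants:** Put

$$
Q=2^{40A+10},\qquad \eta=(4Q)^{-48Q^5}.
$$

Let $Z$ be the set of roots of unity of order less than $Q$, so that $|Z|\le Q^2/2$. On the compact set of points of the unit circle at distance at least $\eta$ from $Z$, we have $z^a\ne1$ for $1\le a<Q$. We can therefore choose a positive multiple $b$ of $48Q^2$ such that, on this set,

$$
\Big|\frac{1+z^a}2\Big|^b\le\frac1Q\qquad(1\le a<Q). \tag{6}
$$

Set $m=bQ^3$ and $h=m/(48Q^5)$. Both are integers that depend only on $A$.

The growing parameter is a multiple $n$ of $Q$. We put $r=n/Q$ and $D=2^{10mn}$, so that $\kappa=2^{10mQ}$. Implied constants below depend only on $A$.

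**One block:** A *block* consists of a row part $(u_1,\dots,u_m)$ and a column part $(v_1,\dots,v_m)$, with all coordinates independent. Each $u_l$ has the law of $\operatorname{Binomial}(b,1/2)-b/2$, and each $v_l$ is uniform on $\{1,\dots,Q\}$. The *value* of the block is the integer

$$
t=\sum_{l=1}^mu_lv_l .
$$

Let $I=\{-m,\dots,m\}$. We call the block *inside* if $t\in I$, and *outside* otherwise.

Fix the column part. Then $t$ has mean zero and variance at most $mbQ^2/4$, so Chebysh's inequality gives

$$
\Pr(t\notin I)\le\frac1{4Q}. \tag{7}
$$

Let $dz$ denote the uniform probability measure on the unit circle, which each map $z\mapsto z^{v_l}$ preserves. Fourier inversion and Hölder's inequality give, for every integer $a$,

$$
\Pr(t=a)\le\int\prod_{l=1}^m\Big|\frac{1+z^{v_l}}2\Big|^bdz\le\int\Big|\frac{1+z}2\Big|^{bm}dz=\frac{\binom{bm}{bm/2}}{2^{bm}}\le\frac{1}{\sqrt{bm}}=\frac{Q^{3/2}}m. \tag{8}
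$$

For $\psi\in\mathbb R^I$, extended by zero outside $I$, let $M_\psi$ be the matrix with entries $\psi(t)$.

**Lemma 6.** *There is a subspace $H\subset\mathbb R^I$ of codimension at most $m/(48Q^3)$ such that every Euclidean unit vector $\psi\in H$ satisfies $\|M_\psi\|\le(4/Q)^{m/2}$.*

*Proof.* Associate to $\psi$ the polynomial $\Psi(z)=\sum_{a\in I}\psi(a)z^{a+m}$. Let $H$ consist of the $\psi$ for which $\Psi$ vanishes to order at least $h$ at every point of $Z$. This imposes at most $2h|Z|\le m/(48Q^3)$ real linear conditions.

For $|z|=1$, let $B_z$ be the one-coordinate matrix with entries $z^{-u_1v_1}$. For every integer $t$,

$$
\psi(t)=\int\Psi(z)z^{-m}z^{-t}\,dz .
$$

Since the matrix $z^{-t}$ is the $m$th tensor power of $B_z$,

$$
\|M_\psi\|\le\max_{|z|=1}|\Psi(z)|\,\|B_z\|^m .
$$

Suppose first that $z$ is at distance at least $\eta$ from $Z$. The number $\|B_z\|^2$ is the largest eigenvalue of the $Q\times Q$ matrix with entries $Q^{-1}\mathbb E\,z^{u_1(a-a')}$. By (6), its absolute row sums are at most $2/Q$. Hence

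$$
|\Psi(z)|\,\|B_z\|^m\le\|\psi\|_1(2/Q)^{m/2}.
$$

Suppose next that $|z-z_0|<\eta$ for some $z_0\in Z$. On the circle of radius one about $z_0$, we have $|\Psi|\le4^m\|\psi\|_1$. The maximum principle, applied to $\Psi(z)/(z-z_0)^h$, gives

$$
|\Psi(z)|\le4^m\eta^h\|\psi\|_1=Q^{-m}\|\psi\|_1 .
$$

As $\|B_z\|\le1$, the bound of the first case holds here too. Finally, $\|\psi\|_1\le\sqrt{3m}\le2^{m/2}$. $\square$

**Rounding to signs:** Lemma 6 supplies real-valued functions. The next lemma lets us pass to signs, at the cost of a few zeros.

**Lemma 7.** *Let $e_1,\dots,e_{N_0}$ be unit vectors in $\mathbb R^M$, and let $0<\xi\le1$. There is a $\sigma\in\{-1,0,1\}^M$ with at most $N_0\log_2(3M^2/\xi)$ zeros such that $|\langle\sigma,e_i\rangle|\le\xi$ for all $i$.*

*Proof.* Start with $\sigma=0$, and suppose that more than $N_0\log_2(3M^2/\xi)$ coordinates are still zero. Divide $[-M,M]$ into at most $3M^2/\xi$ intervals of length at most $\xi/M$.

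By the pigeonhole principle, two different subsets of the zero coordinates have indicator vectors whose inner products with each $e_i$ lie in the same interval. Add the difference of these indicators to $\sigma$. This gives a sign to at least one new coordinate, leaves the earlier signs unchanged, and moves each inner product by at most $\xi/M$. The process stops after at most $M$ steps. $\square$

**A tensor power:** Extend an orthonormal basis of $H$ to one of $\mathbb R^I$, and call the added vectors *exceptional*. Every basis vector $\psi$ has $\|M_\psi\|\le\max|\psi|\le1$.

The $n$-fold tensor products of these vectors form an orthonormal basis of $\mathbb R^{I^n}$, whose dimension is $M=|I|^n\le2^{mn}$. Let $N_0$ be the number of products with at least $n/2$ exceptional factors. Then

$$
N_0\le2^n\Big(\frac m{48Q^3}\cdot3m\Big)^{n/2}=\Big(\frac m{2Q^{3/2}}\Big)^n. \tag{9}
$$

By Lemma 6, every other product defines a matrix on $n$ independent blocks with norm at most

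$$
\xi=(4/Q)^{mn/4}.
$$

Apply Lemma 7 to the $N_0$ products with this $\xi$. We obtain $\sigma:I^n\to\{-1,0,1\}$ with $O(n)N_0$ zeros, which we extend by zero outside $I^n$. Expanding $\sigma$ in the tensor basis and using the Cauchy–Schwarz inequality gives

$$
\|\sigma(t_1,\dots,t_n)\|\le N_0\xi+\xi\sqrt M\,\|\sigma\|_2\le2M\xi . \tag{10}
$$

By (8) and (9), for every choice of the column parts,

$$
\Pr\big((t_1,\dots,t_n)\in I^n\text{ and }\sigma(t_1,\dots,t_n)=0\big)\le O(n)\,2^{-n}. \tag{11}
$$

**The matrix $s$:** Let $U$ and $V$ be the row and column spaces of $n+r$ independent blocks. Let $G$ be the set of entries at which at most $r$ blocks are outside. On $G$, let $s$ be $\sigma$ evaluated at the values of the first $n$ inside blocks. Off $G$, put $s=0$.

To prove (iii), split $G$ according to the exact set of outside blocks. There are at most $2^{2n}$ such sets. Each contributes a tensor product of the matrix in (10) with indicator matrices of the remaining blocks, which have norm at most one. Therefore

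$$
\|s\|\le2^{2n+1}M\xi\le2^{2mn}(4/Q)^{mn/4}=D^{-A}.
$$

To prove (ii), fix a column. By (7), the number of outside blocks is a sum of independent indicators with mean at most $2n/(4Q)=r/2$. The Chernoff bound gives $\Pr(G^c)\le e^{-r/6}$.

On $G$, the first $n$ inside blocks occupy one of at most

$$
\binom{n+r}r\le(e(Q+1))^{n/Q}\le2^{n/2}
$$

sets of positions. A union bound with (11) gives

$$
\Pr(s=0)\le e^{-n/(6Q)}+O(n)\,2^{-n/2}\le2^{-n/(10Q)}
$$

for large $n$. This is (ii) with $\alpha=1/(100mQ)$.

**The matrices $S$ and $T$:** Let $\mathcal L$ be the span of the following functions on $V$. Each is a product over the blocks, in which at most $r+1$ factors are arbitrary functions of their block's column part, and the other factors are monomials of degree at most $2m$. One block has $\binom{3m}m\le8^m$ such monomials. Since $n+r\le2n$ and $r+1\le2n/Q$,

$$
\dim\mathcal L\le2^{2n}\cdot8^{2mn}\cdot Q^{2mn/Q}\le2^{10mn}=D .
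$$

It suffices to construct $S$ and $T$ with all their rows in $\mathcal L$.

Consider functions on the integers of $[-mbQ/2,mbQ/2]$, which include all possible block values. Let $\Pi$ send such a function to the polynomial of degree at most $2m$ that interpolates it on $I$. Write $\Pi_i$ for this operator acting on the $i$th argument. For a function $F(t_1,\dots,t_{n+r})$, define

$$
\widetilde F=\sum_{\substack{J\subseteq\{1,\dots,n+r\}\\|J|\le r}}\ \prod_{i\in J}(\mathrm{Id}-\Pi_i)\prod_{i\notin J}\Pi_i\,F .
$$

The same sum over all $J$ equals $F$. The term indexed by $J$ vanishes unless every block in $J$ is outside. Hence $\widetilde F=F$ on $G$.

That term is also a polynomial of degree at most $2m$ in each $t_i$ with $i\notin J$. In a fixed row, $t_i$ is linear in the column part of block $i$. So every row of $\widetilde F$ lies in $\mathcal L$.

Let $B$ be the matrix that counts the sets of $r+1$ blocks that are all outside. Its rows lie in $\mathcal L$. It vanishes on $G$ and is at least one off $G$.

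Both $s$ and $F_0=1-|s|$ are functions of the block values. Put

$$
S=\gamma\,\widetilde s,\qquad T=\gamma\,\widetilde F_0+\gamma'B,
$$

where $\gamma$ is the $(n+r)$th power of a positive common denominator of the entries of $\Pi$, and $\gamma'=1+\max|\gamma\widetilde F_0|$. Since $\Pi$ is a fixed rational matrix, $S$ and $T$ have integer entries of magnitude $2^{O(n)}=D^{O(1)}$. Their rows lie in $\mathcal L$, so their ranks are at most $D$.

On $G$, we have $S=\gamma s$ and $T=\gamma(1-|s|)$. Off $G$, we have $s=0$ and $T>0$. This proves (i) and completes the proof. $\square$
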